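# Exact Derivability of Ground Clauses Relative to a Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturation inverts C-derivations up to θ-subsumption: it describes the clauses from which some subsumer of a given clause can be derived. We determine the cost of asking for the given clause itself, when all given clauses are finite, ground and non-tautologous. The saturation test is then in coNP, whereas exact C-derivability is $\Theta_2^p$-complete and membership in the resolution closure of a theory is coDP-complete. If derivations may not contain tautologies, both problems are PSPACE-complete, and so is relative θ-subsumption with the generalization used exactly once. We construct clauses that are derivable in nine steps but need exponentially many steps without tautologies. For the PSPACE upper bound we prove that a clause with a tautology-free derivation over $n$ atoms has one of Horton–Strahler number at most $3n$.

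**Keywords:** C-derivations, saturation, resolution closure, full clauses, computational complexity

## 1. Introduction

Inverse resolution constructs hypotheses by running derivations backwards. For full clauses, Idestam-Almquist (1997) showed how to do this for the C-derivations of Plotkin (1971), in a version where the hypothesis is used exactly once. He extended the saturation technique of Rouveirol (1990). For ground clauses, his main theorem says that a clause $C$ and a theory $T$ yield *some subset* of a clause $R$ by a C-derivation if and only if $C$ is contained in the saturation of $R$.

This leaves open which clauses $C$ yield $R$ *itself*. Exact derivability is the relation by which the same paper separates C-derivations from C-start input derivations, the derivations inverted by the V-operators (Muggleton, 1991). Its definitions also admit tautologies as intermediate clauses, although theorem provers normally discard them. We therefore ask whether the inversion theorem can be made exact, and whether it can do without tautologies.

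We answer both questions with tight bounds. For finite, ground, non-tautologous input clauses, each problem below is complete for the class shown.

| Problem | Tautologies allowed | Tautology-free |
|---|---|---|
| Relative θ-subsumption | coNP | PSPACE |
| C-start input derivability | NP | PSPACE |
| Resolution derivability | coDP | PSPACE |
| C-derivability | $\Theta_2^p$ | PSPACE |

Here $\Theta_2^p$ is polynomial time with parallel queries to NP, and coDP consists of the unions of a language in NP with a language in coNP. Reductions are polynomial-time many-one.

The coNP entry is essentially known and serves as the baseline. Yamamoto (1997) related bottom clauses to Plotkin's relative subsumption. Kullmann (2000) used autarkies to characterize the clauses that can occur in a refutation. Marquis and Porquet (2001) proved coNP-completeness of the closely related quasi-classical entailment. These results do not require a whole prescribed clause to survive in the conclusion.

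Other hardness results concern refutations with a limited resource. Examples are read-once and literal-once resolution (Iwama & Miyano, 1995; Szeider, 2001) and bounded width (Berkholz, 2012). The third row of the table involves no resource bound. Its right-hand entry is the membership problem for the usual propositional resolution closure, as used for instance by Liberatore (2022). We know of no earlier classification of this problem.

The reader should be acquainted with resolution and basic complexity theory. Ground clauses satisfy the variable assumption of Idestam-Almquist (1997) vacuously, so our lower bounds apply in his first-order setting. Our upper bounds are for ground clauses only.

Section 2 gives the definitions. Section 3 treats unrestricted derivations and Section 4 tautology-free derivations, and Section 5 discusses the results. The lower bounds are proved in the main text and the upper bounds in the appendix.

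## 2. Derivability relative to a theory

A *clause* is a finite set of ground literals, and a *theory* is a finite set of clauses. The complement of a literal $L$ is $\bar L$. A *tautology* is a clause containing complementary literals. We write $D+L$ and $D-L$ for adding and removing one element. The clauses given as input to a decision problem are never tautologies.

**Definition.** If $L\in D_1$ and $\bar L\in D_2$, then $(D_1-L)\cup(D_2-\bar L)$ is a *resolvent* of the *parents* $D_1$ and $D_2$. The atom of $L$ is the *pivot*. A *derivation* from $T$ is a finite binary tree of clauses with leaves in $T$, in which each inner clause is a resolvent of its two parents. We write $T\vdash R$ if some derivation has root $R$. The *height* of a derivation is the largest number of steps on a branch. A derivation is *tautology-free* if none of its clauses is a tautology.

**Definition.** A *C-derivation* from $C$ and $T$ has one distinguished leaf $C$ and all other leaves in $T$. The path from this leaf to the root is the *main branch*, and the other parents along it are the *side clauses*. We write $(C,T)\vdash_C R$ if some C-derivation has root $R$. A C-derivation is a *C-start input derivation* if all its side clauses are leaves.

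**Definition.** A clause $C$ *θ-subsumes $R$ relative to $T$*, denoted $C\preceq_T R$, if $(C,T)\vdash_C R'$ for some $R'\subseteq R$.

The three derivability problems in the table ask for a derivation of the respective kind whose root is exactly $R$.

**Definition.** For any clause $B$, let $\bar B=\{\{\bar L\}: L\in B\}$. The *saturation* of $B$ w.r.t. $T$ is
$$\operatorname{sat}_T(B)=\{L : T\cup\bar B\vdash\{\bar L\}\}.$$
We write $T_B$ for the set of clauses of $T$ that are contained in $\operatorname{sat}_T(B)$.

**Example.** Let $T=\{(p\leftarrow r),(q\leftarrow r)\}$, $C=\{r\}$ and $R=\{p,q\}$. The saturation of $R$ is $\{p,q,r\}$, and $C\preceq_T R$. But only $\{r\}$, $\{p\}$ and $\{q\}$ are C-derivable. □

**Example.** Let $T=\{\{\neg p,\neg q\}\}$ and $C=\{z,p,q\}$. Two steps give first $\{z,q,\neg q\}$ and then $\{z,\neg p,\neg q\}$. No tautology-free step is possible. □

We use the ground *subsumption theorem* (Quine, 1955): if $T\models R$ and $R$ is not a tautology, then some subset of $R$ has a tautology-free derivation from $T$.

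We also use a simple reduction. Let $s$ be a new atom and $T^s=\{D+\neg s: D\in T\}$. Then
$$T\vdash R \quad\text{if and only if}\quad (\{s\},T^s)\vdash_C R, \tag{1}$$
and the same holds for tautology-free derivations. Indeed, $T^s$ derives exactly the clauses $D+\neg s$ with $T\vdash D$. The first step on the main branch produces such a $D$. Any further step introduces $\neg s$, which cannot be removed. Note that $T^s\not\models R$ when $R$ is not a tautology.

## 3. Exact inversion using saturation

Saturation accounts for one half of exact derivability, namely that unwanted literals can be removed. The other half is that all wanted literals can be collected in one clause.

**Definition.** A theory *covers* a clause $A$ if it derives some superset of $A$.

**Theorem 1 (Relationship between derivability and saturation).** *Let $T$ be a ground theory, $C$ and $R$ ground clauses, and $F=\operatorname{sat}_T(R)$. Then:*

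a) *$C\preceq_T R$ if and only if $C\subseteq F$;*

b) *$T\vdash R$ if and only if $T_R$ covers $R$;*

c) *$(C,T)\vdash_C R$ if and only if some superset of $R$ has a C-derivation from $C$ and $T$ whose main branch consists of subsets of $F$.*

Part a) is the ground case of Theorem 3 of Idestam-Almquist (1997). All three parts are proved in the appendix. The next theorem measures the extra work required by b) and c).

**Theorem 2 (Complexity of derivability: unrestricted derivations).** *For ground, non-tautologous input clauses, relative θ-subsumption is coNP-complete, C-start input derivability is NP-complete, resolution derivability is coDP-complete, and C-derivability is $\Theta_2^p$-complete.*

**Proof of hardness:** For relative θ-subsumption, apply (1) with $R=\emptyset$.

Let $\varphi$ be a CNF formula. Take an atom $e_j$ for each of its variables and an atom $g_l$ for each of its clauses. Let $U(\varphi)$ be the set of all $e_j$, and $G(\varphi)$ the set of all $g_l$. For every $j$ and $\varepsilon\in\{0,1\}$, let $T(\varphi)$ contain
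$$\{\neg e_j\}\cup\{g_l : \text{clause } l \text{ is satisfied by giving variable } j \text{ the value }\varepsilon\}.$$
The only resolvents obtainable from $T(\varphi)\cup\{U(\varphi)\}$ arise from $U(\varphi)$ by replacing some of the $e_j$, each by one of its two sets of atoms $g_l$. All of them have C-start input derivations from $U(\varphi)$. So $G(\varphi)$ is derivable if and only if $\varphi$ is satisfiable, which gives NP-hardness.

Let $\psi$ be a CNF formula over new atoms. To $T(\varphi)\cup\{U(\varphi)\}$ add the clauses $K\cup G(\varphi)$ for $K\in\psi$. These clauses and their resolvents resolve only with each other. Now $G(\varphi)$ is derivable if and only if $\varphi$ is satisfiable or $\psi$ is unsatisfiable. That problem is coDP-complete (Papadimitriou & Yannakakis, 1984).

Wagner (1987) showed that it is $\Theta_2^p$-hard to decide whether a list of $2k$ formulas has an odd number of satisfiable members, even if these precede all the unsatisfiable ones. Write the list as $\varphi_1,\psi_1,\dots,\varphi_k,\psi_k$. The number is odd if and only if, for some $i$, $\varphi_i$ is satisfiable and $\psi_i$ is not. Use disjoint atoms for all formulas, and put
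$$C=\{s\}\cup\bigcup_i U(\varphi_i),\qquad R=\bigcup_i G(\varphi_i).$$
Let $T$ consist of all the $T(\varphi_i)$ and the clauses
$$K\cup(R-G(\varphi_i))\cup\{\neg s\} \tag{2}$$
with $K\in\psi_i$. Besides the clauses of the $T(\varphi_i)$, this theory derives exactly the clauses (2) with $\psi_i\vdash K$.

Consider a C-derivation of $R$. If $\neg s$ entered the main branch it would stay there, so any side clause (2) is resolved upon $s$. Since $s$ must be removed and cannot return, there is exactly one such step. Its $K$ is empty, because only another side clause (2) could remove a literal of $K$. Thus the corresponding $\psi_i$ is unsatisfiable. The atoms of $G(\varphi_i)$ must all come from replacing the atoms of $U(\varphi_i)$, each once, so $\varphi_i$ is satisfiable. Conversely, for such an $i$ these steps, with arbitrary replacements in the other $U(\varphi_j)$, derive $R$. □

## 4. Exact inversion without tautologies

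When tautologies are forbidden, two clauses that clash on two atoms cannot be resolved. We use this to make a derivation carry out a computation.

**Definition.** A *switching system* has finitely many bits and rules. A *configuration* assigns 0 or 1 to each bit. A rule $r$ consists of a bit $i_r$ and an assignment $\kappa_r$ to some of the other bits. A *move* by $r$ flips bit $i_r$ in a configuration that extends $\kappa_r$.

Reachability between two configurations is PSPACE-hard. Hearn and Demaine (2005) proved this for orientations of a graph of degree three with minimum in-flow constraints at the vertices, where a move reverses one edge and must preserve the constraints. Take the edges as bits. Give an edge one rule for each orientation of its at most four adjacent edges under which both of its own orientations satisfy both endpoints.

By adding a dummy bit 0, we may assume that there is a rule 0 with $i_0=0$ and $\kappa_0$ empty.

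We use atoms $x_i,y_i$ for each bit, atoms $a_r,b_r$ for each rule, and one atom $z$. For a partial assignment $\kappa$, the clause $[\kappa]$ contains $x_i,y_i$ when $\kappa(i)=1$, and $\neg x_i,\neg y_i$ when $\kappa(i)=0$.

Let $N$ be the set of all $\neg a_r$ and $\neg b_r$, and let $N_r=N-\{\neg a_r,\neg b_r\}$. The *positions* are $N$ and the clauses
$$
\begin{aligned}
P_r^1&=N_r\cup\{\neg b_r\}, & P_r^2&=N_r\cup\{a_r,\neg b_r\},\\
P_r^3&=N_r\cup\{a_r\}, & P_r^4&=N_r\cup\{a_r,b_r\}.
\end{aligned}
$$
The theory $T$ consists of:

a) the clause $N$;

b) the *gates* $G_{r,\varepsilon}=P_r^2\cup[\kappa_r]\cup[i_r\mapsto\varepsilon]$, for each rule $r$ and $\varepsilon\in\{0,1\}$;

c) the *erasers* $P_r^4+L$, for each rule $r$ and each of the four literals $L$ over $x_{i_r}$ and $y_{i_r}$.

For configurations $u$ and $v$, put
$$C_u=N\cup[u]\cup\{z\},\qquad R_v=P_0^1\cup[v]\cup\{z\}.$$

**Theorem 3 (Simulation of switching systems).**

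a) *If $v$ is reachable from $u$, then $R_v$ has a tautology-free C-start input derivation from $C_u$ and $T$.*

b) *If a subset of $R_v$ containing $z$ has a tautology-free derivation of height $h$ from $T\cup\{C_u\}$, then $v$ is reachable from $u$ in at most $h$ moves.*

**Proof:** a) Suppose the current clause is $P\cup[w]\cup\{z\}$, where $P$ is $N$ or some $P_{r'}^1$. Let rule $r$ take $w$ to $w'$, and write $i=i_r$. Proceed as follows.

1. Unless $P=P_r^1$, resolve with $G_{r,w(i)}$ upon $a_r$. The position is now $P_r^1$.
2. Resolve upon $b_r$ with an eraser $P_r^4+L$ such that $L\in[w]$. The position becomes $P_r^3$.
3. Resolve with two erasers of $r$ upon $x_i$ and $y_i$. The position becomes $P_r^4$, and bit $i$ disappears.
4. Resolve with $G_{r,w'(i)}$ upon $b_r$. This gives $P_r^3\cup[w']\cup\{z\}$.
5. Resolve with $N$ upon $a_r$. This gives $P_r^1\cup[w']\cup\{z\}$.

In each step the parents clash on the pivot only. When $v$ has been reached, step 1 for rule 0 gives $R_v$.

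b) Say that bit $i$ is *coded* in a clause if the clause contains $[i\mapsto0]$ or $[i\mapsto1]$, and *absent* if neither $x_i$ nor $y_i$ occurs. We prove by induction that the root of a tautology-free derivation of height $h$ consists of a position, a set $X$ of literals over the atoms $x_i,y_i$, and possibly $z$, and that:

i) every bit is coded or absent, except possibly bit $i_r$ at position $P_r^4$;

ii) at positions $P_r^1$, $P_r^2$ and $P_r^3$, bit $i_r$ is coded and $[\kappa_r]\subseteq X$;

iii) if $z$ is present, there is a configuration $w$, reachable from $u$ in at most $h$ moves, with the following property. At a position $P_r^4$, $w$ extends $\kappa_r$ and $X$ coincides with $[w]$ outside bit $i_r$. At any other position, $X=[w]$.

The leaves have these properties. In a resolution step the parents clash on the pivot only, and the pivot is not $z$. There are three cases.

*The pivot is $a_r$.* The parent containing $\neg a_r$ also contains $\neg b_r$, so the parent containing $a_r$ is at $P_r^2$ or $P_r^3$. The latter contains every $\neg a_{r'}$ with $r'\ne r$, so the former is at $N$ or some $P_{r'}^1$. The resolvent is at $P_r^1$. All bits are coded or absent in both parents, which gives i). Property ii) is inherited from the parent containing $a_r$. A parent containing $z$ has $X=[w]$, and so has the resolvent.

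*The pivot is $b_r$.* One parent is at $P_r^4$. The other contains $\neg b_r$ but not $\neg a_r$, so it is at $P_r^1$ or $P_r^2$. The resolvent is at $P_r^3$. The second parent codes bit $i_r$ and contains $[\kappa_r]$, which gives i) and ii). If the second parent contains $z$, its set $X=[w]$ is preserved. If the first contains $z$, the resolvent has $X=[w]$ or $X=[w']$, where $w'$ is $w$ with bit $i_r$ flipped. This flip is a move, since $w$ extends $\kappa_r$.

*The pivot is $x_i$ or $y_i$.* If both parents coded bit $i$, they would clash twice. By i), one parent is therefore at some $P_r^4$ with $i_r=i$. The position of the other does not clash with $P_r^4$, so it is $P_r^3$ or $P_r^4$. The resolvent is at $P_r^4$ and satisfies i). Property iii) holds with the same $w$ as in a parent containing $z$. If that parent is at $P_r^3$, then ii) shows that $w$ extends $\kappa_r$.

Finally, a subset of $R_v$ is at no position $P_r^4$. If it contains $z$, then iii) gives $[w]\subseteq[v]$, and so $w=v$. □

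The construction gives two unconditional limits on the inversion theorem.

**Theorem 4 (Cost of avoiding tautologies).** *For every $m\ge2$ there are a ground theory $T$ of $6m+7$ clauses and ground clauses $C$ and $R$, all non-tautologous and over $4m+5$ atoms, such that:*

a) *$R$ has a C-start input derivation from $C$ and $T$ with nine resolution steps;*

b) *$R$ has a tautology-free C-derivation from $C$ and $T$, but every tautology-free derivation of $R$ from $T\cup\{C\}$ has height at least $2^m-1$;*

c) *under tautology-free derivations, $R$ has $2^m$ relative θ-subsumers of which no two θ-subsume a common one. In particular there is no least general one.*

**Proof:** Besides bit 0 and rule 0, take bits and rules $1,\dots,m$. Rule 1 flips bit 1 freely. Rule $i\ge2$ flips bit $i$ when bit $i-1$ is 1 and bits $1,\dots,i-2$ are 0. On bits $1,\dots,m$ the moves form the path of the reflected Gray code. Its ends are the zero configuration $u$ and the configuration $v$ in which only bit $m$ is 1, at distance $2^m-1$. With $C=C_u$ and $R=R_v$, Theorem 3 gives b).

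For a), remove $\neg x_m$ and $\neg y_m$ from $C$ with two erasers of rule $m$, and resolve away $b_m$ with $G_{m,1}$. The result is
$$N\cup[v]\cup\{z,a_m,x_{m-1},y_{m-1}\}.$$
Two erasers of rule $m-1$ replace $x_{m-1},y_{m-1}$ by $a_{m-1},b_{m-1}$. Three steps with $N$ remove $a_m$, $a_{m-1}$ and $b_{m-1}$. A last step with $G_{0,0}$ upon $a_0$ gives $R$.

For c), $v$ is reachable from every configuration $w$, so every $C_w$ is a relative θ-subsumer. A clause containing two different $C_w$ is a tautology and cannot start a tautology-free derivation. □

Theorem 4 rules out a search for derivations of polynomial height, and generating the whole closure takes exponential space. We show that the branching of a derivation can nevertheless be kept small.

**Definition.** The *rank* (Horton–Strahler number) of a leaf is 0. A derivation whose two immediate subderivations have ranks $i$ and $j$ has rank $\max(i,j)$ if $i\neq j$, and $i+1$ if $i=j$.

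Rank is a standard measure of the space needed by tree-like resolution (Esteban & Torán, 2001). A decision tree over $n$ atoms derives a subset of any implied non-tautologous clause in rank at most $n$. That argument may lose literals, and the next theorem shows how to keep them.

**Theorem 5 (Rank of exact derivations).** *If $R$ has a tautology-free derivation from a ground theory with $n$ atoms, then it has one of rank at most $3n$.*

**Theorem 6 (Complexity of derivability: tautology-free derivations).** *For ground clauses and tautology-free derivations, relative θ-subsumption, C-start input derivability, resolution derivability and C-derivability are PSPACE-complete. C-derivability remains PSPACE-hard when $C$ is a unit clause and $T\not\models R$.*

Both theorems are proved in the appendix.

## 5. Concluding remarks

The saturation test for ground clauses lies in coNP. No test in coNP inverts C-derivations exactly unless NP = coNP. For tautology-free derivations, no test in the polynomial hierarchy does so unless the hierarchy equals PSPACE. Both statements hold in the usual learning situation $T\not\models R$. For the first, note that making all atoms false satisfies the theory in the last reduction of Theorem 2 and falsifies $R$.

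Our negative results on tautology-free relative θ-subsumption do need $T\models R$, which is the case where "exactly once" differs from Plotkin's "at most once". Suppose that $T\not\models R$ and $C\preceq_T R$. A model of $T\cup\bar R$ falsifies the whole saturation, so $C\cup R$ is not a tautology. For each $L\in C-R$, the subsumption theorem gives a tautology-free derivation of a subset of $R+\bar L$, and this subset contains $\bar L$. Resolving $C$ with these clauses produces no tautology.

We have not determined the complexity of exact derivability for function-free clauses with variables.

## Appendix

Lemma 1 gives Theorem 1. Lemmas 2 to 5 give the upper bounds of Theorem 2. Lemmas 6 and 7 lead to Theorem 5, which is used for Theorem 6. Tautologies are allowed in derivations until the end of the proof of Theorem 2.

**Lemma 1.** *Let $B$ be any clause and $F=\operatorname{sat}_T(B)$.*

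a) *In a derivation of a subset of $B$ from $T$, all clauses are subsets of $F$. In a C-derivation of a subset of $B$, this holds on the main branch.*

b) *Any $K\subseteq F$ can be turned into a clause $K'$ with $K\cap B\subseteq K'\subseteq B$ by successive resolutions with clauses derivable from $T$.*

c) *For $A\subseteq B$, $T$ derives a clause between $A$ and $B$ if and only if $T_B$ covers $A$.*

**Proof:** a) Clearly $B\subseteq F$. Suppose that $(K-L)\cup(D-\bar L)\subseteq F$, where $T\vdash D$ and $\bar L\in D$. Each literal of $D-\bar L$ can be resolved away with a unit derivable from $T\cup\bar B$. This derives $\{\bar L\}$, so $L\in F$ and $K\subseteq F$. Apply this repeatedly, starting at the root.

b) We claim that every nonempty clause $H$ derivable from $T\cup\bar B$ either belongs to $\bar B$, or satisfies $H\subseteq D\subseteq H\cup B$ for some $D$ with $T\vdash D$. This holds for leaves. If neither parent of $H$ is in $\bar B$, resolve their two clauses $D$ upon the same literals. If exactly one is in $\bar B$, keep the clause $D$ of the other. If both are, $H$ is empty. This proves the claim.

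For $L\in F-B$, the claim gives a derivable $D$ with $\bar L\in D\subseteq B+\bar L$. Resolving with $D$ removes $L$ and adds only literals of $B$. Do this for every $L\in K-B$.

c) One direction follows from a). The other follows from b), since all clauses derivable from $T_B$ are subsets of $F$. □

**Proof of Theorem 1:** Apply Lemma 1 with $B=R$. In each of the three statements, necessity follows from Lemma 1a) and sufficiency from Lemma 1b). □

A theory is *q-Horn* if the literals can be given weights in $[0,1]$ so that complementary literals have total weight 1 and every clause has total weight at most 1. Satisfiability of such theories is decidable in polynomial time (Boros, Crama & Hammer, 1990). The class is closed under deleting clauses, deleting literals and adding unit clauses. The next proof follows the autarky method of Kullmann (2000).

**Lemma 2.** *The relation $L\notin\operatorname{sat}_T(B)$ is in NP. For q-Horn $T$, the saturation is computable in polynomial time.*

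**Proof:** Let $S=T\cup\bar B$. An *autarky* of $S$ is a partial truth assignment that satisfies every clause of $S$ in which it assigns an atom. This property passes to resolvents. If the pivot is assigned, the parent whose pivot literal is false contributes a true literal. If it is not, every parent with an assigned atom contributes one. So $\{M\}$ is not derivable if an autarky falsifies $M$.

Call an atom *doubled* if both of its unit clauses are derivable from $S$. For a set $J$ of doubled atoms, obtain $S^J$ by deleting all literals over $J$ and discarding empty clauses. Every clause of $S^J$ is derivable from $S$. Every model of $S^J$ on the atoms outside $J$ is an autarky of $S$.

Suppose $S^J$ is unsatisfiable, and let $S'$ be a minimal unsatisfiable subset. A refutation of $S'$ uses all its clauses, and every literal in it is resolved upon, so each atom of $S'$ occurs with both signs. By Lemma 1a), applied to $S'$ and the empty clause, all these atoms are doubled. Hence $J$ can be enlarged. Starting from $J=\emptyset$, we reach a $J$ for which $S^J$ is satisfiable.

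For this $J$, the unit $\{M\}$ is derivable if its atom is in $J$, and also if $S^J\models M$, by the subsumption theorem. Otherwise an autarky falsifies $M$. So non-derivability always has an autarky as certificate. For q-Horn $T$, the procedure needs only polynomially many q-Horn satisfiability tests. □

In a directed graph, a *slide* changes a vertex set $A$ into $A-a+b$, where $a\in A$, $b\notin A$ and $a\to b$ is an edge. The following fact about unlabelled pebbles is folklore.

**Lemma 3.** *In a graph with $\nu$ vertices, let $f:A\to A'$ be a bijection such that each $f(a)$ is reachable from $a$. Then at most $\nu^2$ slides turn $A$ into $A'$. In particular, every sequence of slides can be replaced by one of at most this length.*

**Proof:** The sum of the distances from $a$ to $f(a)$ is at most $\nu^2$. If $A\ne A'$, choose $a$ with $f(a)\notin A$. On a shortest path from $a$ to $f(a)$, let $c$ be the last vertex in $A$ and $c'$ its successor. Slide $c$ to $c'$. Match $c'$ with $f(a)$ and, if $c\ne a$, match $a$ with $f(c)$. By the triangle inequality the sum decreases. □

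Fix a set of *permitted* pairs $(D,L)$ with $\bar L\in D$. A *chain* from $C$ is a sequence of resolutions starting at $C$, each taking a clause $K\ni L$ to $(K-L)\cup(D-\bar L)$ for a permitted pair. A *backward step* changes $A$ into $(A-A')+L$, where $\emptyset\ne A'\subseteq A$, $L\notin A-A'$, and $A'\subseteq D-\bar L$ for a permitted pair $(D,L)$.

**Lemma 4.**

a) *Some chain from $C$ ends in a superset of $A$ if and only if backward steps turn $A$ into a subset of $C$. A number of steps polynomial in the number of atoms then suffices.*

b) *The relation "$T$ covers $A$" is in NP.*

**Proof:** a) Resolving a superset of $(A-A')+L$ with $D$ gives a superset of $A$. Conversely, suppose a chain ends in $(K-L)\cup(D-\bar L)\supseteq A$, and put $A'=A-(K-L)$. If $A'$ is empty, drop the last resolution. Otherwise a backward step turns $A$ into a subset of $K$. Continue by induction.

Steps with $|A'|\ge2$ decrease $|A|$. The others do nothing or are slides in a fixed graph on the literals. Lemma 3 gives the bound.

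b) By the same argument, the covered sets form the least family that contains all subsets of clauses of $T$ and is closed under the following rule. If $A$ is the disjoint union of nonempty sets $A_1\not\ni L$ and $A_2\not\ni\bar L$, and both $A_1+L$ and $A_2+\bar L$ are covered, then $A$ is covered.

For $|A|=2$ the rule involves only pairs, so covered sets of size at most two can be computed in polynomial time. For $|A|\ge3$, an application with a singleton part is a slide in the graph with an edge $a\to L$ for each covered pair $\{a,\bar L\}$. In any other application, $|A|-2$ is the sum of the two positive numbers $|A_1+L|-2$ and $|A_2+\bar L|-2$. A proof tree therefore has fewer than $|A|$ applications of the second kind. Shortening the runs of slides by Lemma 3 gives a certificate of polynomial size. □

For a theory $S$ without tautologies, let $\Gamma(S)$ be the graph on the literals with an edge $a\to\bar b$ whenever $a$ and $b$ are distinct literals of one clause. If $a\to\bar b$ then $b\to\bar a$, so complementation maps strong components to strong components. A *hub* is a strong component that is closed under complementation and contains three literals of one clause. Part a) below is the criterion of Boros, Hammer and Sun (1994), restated for this graph.

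**Lemma 5.** *Let $S$ be a theory without tautologies, and $R$ a non-tautologous clause.*

a) *If $S$ has no hub, then $S$ is q-Horn.*

b) *If some hub is reachable from every literal of $R$, then $S$ covers $R$.*

c) *If $S$ is the set of leaves of a derivation of $R$, then every hub is reachable from every literal of $R$.*

**Proof:** a) Number the strong components in topological order, and let $o(L)$ be the number of the component of $L$. Give $L$ weight $0$, $1/2$ or $1$ according as $o(L)$ is less than, equal to or greater than $o(\bar L)$. If distinct literals $a,b$ of a clause both have positive weight, then
$$o(a)\le o(\bar b)\le o(b)\le o(\bar a)\le o(a).$$
So both have weight $1/2$ and lie in one component closed under complementation. Without a hub, the clause has no third literal of positive weight.

b) Let the hub $Z$ contain the literals $h_1,h_2,h_3$ of $D\in S$. Permit all pairs with a clause from $S$, and apply backward steps to $A=R$. By Lemma 3 we can move $A\cap Z$ to any subset of $Z$ of the same size. We maintain $|A\cap Z|<|Z|$, which holds initially because $R$ is not a tautology.

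If $|A\cap Z|\ge2$, arrange that $h_1,h_2\in A$ and $\bar h_3\notin A$, and use $D$ to replace $h_1,h_2$ by $\bar h_3$. If $|A\cap Z|\le1$ and $A\not\subseteq Z$, take a shortest path from $A-Z$ to $Z$. Its inner vertices are not in $A$. Vacate its last vertex if necessary, and slide along it. Eventually $A$ is a subset of $Z$ with at most one element, and we move it into $\{h_1\}\subseteq D$. Lemma 4a) applies.

c) First, if $a\ne b$ lie in a clause derived from $S$, then $a$ reaches $\bar b$. This holds for leaves and is inherited when $a$ and $b$ lie in one parent. If $a\in D_1-L$ and $b\in D_2-\bar L$, then by induction $a$ reaches $\bar L$ and $\bar L$ reaches $\bar b$.

Second, each literal $a$ of the root reaches a literal over each atom $t$ of the derivation. This is clear for a leaf. Otherwise let $a\in D_1-L$. If $t$ occurs in the derivation of $D_1$, use induction. If not, $a$ reaches $\bar L\in D_2$, and we use induction on the derivation of $D_2$. Since a hub contains both literals over each of its atoms, c) follows. □

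**Proof of the upper bounds in Theorem 2:** Let $F=\operatorname{sat}_T(R)$.

*Relative θ-subsumption* is in coNP by Theorem 1a) and Lemma 2.

*C-start input derivability.* Compute $F_0$ by starting from $R$ and adding $L$ whenever $\bar L\in D\in T$ and all of $D-\bar L$ is already present. In a C-start input derivation of $R$, the main branch lies within $F_0$, by induction from the root. Conversely, a clause between $R$ and $F_0$ can be reduced to $R$ by resolving away the added literals in reverse order of addition. So $R$ is derivable if and only if $C\subseteq F_0$ and a chain from $C$ ends in a superset of $R$, where the permitted pairs have $D\in T$ and $D-\bar L\subseteq F_0$. This is in NP by Lemma 4a).

*Resolution derivability.* We claim that $T\vdash R$ if and only if

i) $T_R$ has a hub reachable from every literal of $R$, or

ii) some q-Horn subset of $T$ derives $R$.

Condition i) suffices by Lemma 5b) and Theorem 1b). Conversely, the leaves of a derivation of $R$ form a set $S\subseteq T_R$. If $S$ has no hub, Lemma 5a) gives ii). Otherwise a hub of $S$ lies in a hub of $T_R$, and Lemma 5c) gives i).

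Condition ii) is in NP by Theorem 1b), Lemma 2 and Lemma 4b). The property in i) can be tested in polynomial time and is preserved when clauses are added. Its failure is therefore certified by a superset of $F$ for which the test fails, together with certificates from Lemma 2 for the omitted literals. So i) is in coNP.

*C-derivability.* By Theorem 1c), we need $C\subseteq F$ and a chain from $C$ to a superset of $R$, where the permitted pairs have $T\vdash D$ and $D-\bar L\subseteq F$. By Lemma 1c), there is a permitted pair $(D,L)$ with $A'\subseteq D-\bar L$ if and only if $A'\subseteq F-\bar L$ and $T_{F+\bar L}$ covers $A'+\bar L$.

One round of parallel NP queries computes $F$, and a second computes all the theories $T_{F+\bar L}$. By Lemma 4, what remains is a single NP query. A constant number of rounds of parallel NP queries can be replaced by one round (Buss & Hay, 1991). □

From now on, all derivations are tautology-free and from a fixed theory $T$ with $n$ atoms.

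A *point* is a clause with exactly one literal over each atom of $T$. The point $p^x$ is $p$ with the sign of the atom $x$ changed. For a set $A$ of atoms, let $\rho(A,p)$ be the least rank of a derivation of a subset of $p$ in which all atoms of $A$ occur, and $\infty$ if there is none. For $x\notin A\cup B$ we have two rules.

*Link.* If $\rho(A+x,p)\le k$ and $\rho(B+x,p^x)\le k-1$, then $\rho(A\cup B,p)\le k$ and $\rho(A\cup B,p^x)\le k$. Indeed, the two witnessing clauses clash exactly on $x$, and their resolvent lies in $p\cap p^x$.

*Move.* If $\rho(A,p^x)\le k$ and $\rho(\{x\},p)\le k-1$, then $\rho(A,p)\le k$. Indeed, if $x$ does not occur in the first witness, that clause already lies in $p$. Otherwise Link applies.

A derivation *fits* $p$ if its root is a subset of $p$. If its last pivot is $x$, then $x$ does not occur in the root, and one immediate subderivation fits $p$ while the other fits $p^x$.

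**Lemma 6.** *Let $\pi$ fit $p$ and involve at most $m$ atoms. Then $\rho(\{t\},p)\le m-1$ for every atom $t$ occurring anywhere in $\pi$.*

**Proof:** We use induction on $\pi$, for all $m$, $p$ and $t$.

*Base step:* A leaf has rank 0.

*Induction step:* Let $x$ be the last pivot, and let the subderivations $\pi_1$ and $\pi_2$ fit $p$ and $p^x$. If $t$ occurs in $\pi_1$, apply the hypothesis to $\pi_1$. Otherwise $t\ne x$, and $\pi_1$ involves at most $m-1$ atoms. Then $\rho(\{x\},p)\le m-2$ and $\rho(\{t\},p^x)\le m-1$, and Move applies. □

The next lemma is the core of the argument. It saves one unit of rank by leaving the sign of one atom open, and then spends that unit to obtain the right sign.

**Lemma 7.** *Let $\pi$ fit $p$ and involve at most $m$ atoms. Let $b$ be an atom of its root, and let $t\ne b$.*

a) *If $t$ occurs anywhere in $\pi$, then $\rho(\{b,t\},p)\le2m-1$ or $\rho(\{b,t\},p^t)\le 2m-1$.*

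b) *If $t$ occurs in the root, then $\rho(\{b,t\},p)\le2m$.*

**Proof:** We prove both parts by induction on $\pi$, for all $m$, $p$, $b$ and $t$. Note that the bound $m-1$ of Lemma 6 is at most $2m-2$.

*Base step:* A leaf has rank 0.

*Induction step:* Let $x$ be the last pivot, so $x\ne b$. Let $\pi_1$ be an immediate subderivation with $b$ in its root. It fits some $q\in\{p,p^x\}$, and the other subderivation $\pi_2$ fits $q^x$.

For a) there are three cases.

*Case 1: $t=x$.* Apply a) to $\pi_1$, noting that $\{q,q^t\}=\{p,p^t\}$.

*Case 2: $t$ does not occur in $\pi_1$.* Then $\pi_1$ involves at most $m-1$ atoms and fits both $q$ and $q^t$. By b),
$$\rho(\{b,x\},q)\le 2m-2\quad\text{and}\quad\rho(\{b,x\},q^t)\le2m-2.$$
By a) for $\pi_2$, the set $\{x,t\}$ has value at most $2m-1$ at $q^x$ or at $q^{xt}$. By Link, $\{b,t\}$ has value at most $2m-1$ at both $q$ and $q^x$, or at both $q^t$ and $q^{xt}$. The first pair includes $p$, and the second includes $p^t$.

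*Case 3: $t\neq x$ and $t$ occurs in $\pi_1$.* By a) for $\pi_1$, some clause $D$ in which $b$ and $t$ occur has a derivation of rank at most $2m-1$ and lies in $q$ or $q^t$. If $q=p$ we are done, so let $q=p^x$. By Lemma 6, some clause $W\subseteq p$ in which $x$ occurs has a derivation of rank at most $m-1$.

If $D\subseteq q$, Move gives the bound at $p$. So let $D\subseteq q^t=p^{xt}$. If $x$ does not occur in $D$, then $D\subseteq p^t$. If $t$ does not occur in $W$, then $W\subseteq p^t$, and Move gives the bound at $p^t$.

In the remaining situation, $D$ and $W$ show that
$$\rho(\{b,x\},q^t)\le2m-1\quad\text{and}\quad\rho(\{t,x\},p)\le m-1.$$
Lemma 6 for $\pi_1$ gives $\rho(\{t\},q)\le m-1$. Move along $t$ then gives $\rho(\{b,x\},q)\le 2m-1$, and Link upon $x$ gives $\rho(\{b,t\},p)\le2m-1$. This proves a).

For b), note that $t\ne x$. If $b$ and $t$ occur in the root of the same subderivation, use the hypothesis, followed if necessary by Lemma 6 and Move. Otherwise $t$ occurs in the root of $\pi_2$, and b) for the two subderivations gives
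$$\rho(\{b,x\},q)\le2m\quad\text{and}\quad\rho(\{t,x\},q^x)\le2m.$$
If either value is at most $2m-1$, Link finishes the proof. If both equal $2m$, then a) for $\pi_1$ and $\pi_2$ gives
$$\rho(\{b,x\},q^x)\le2m-1\quad\text{and}\quad\rho(\{t,x\},q)\le2m-1.$$
Both signs of $x$ have changed, so they are still opposite, and Link applies again. □

**Proof of Theorem 5:** We first show that if $\pi$ fits $p$ and $A$ is a set of atoms of its root, then
$$\rho(A,p)\le2n+|A|. \tag{3}$$
For empty $A$, follow the subderivations that fit $p$ to a leaf. For $|A|=1$ and $|A|=2$, use Lemmas 6 and 7. For $|A|=k\ge3$, use induction on $\pi$, the case of a leaf being trivial.

Let $x$ be the last pivot. If all atoms of $A$ occur in one parent, use the hypothesis, followed if necessary by Lemma 6 and Move. Otherwise split $A$ into nonempty sets $A_1$ and $A_2$ of atoms of the two parents, with $|A_1|\le|A_2|$. Then $|A_1+x|\le k-1$ and $|A_2+x|\le k$. The hypothesis and Link give (3).

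Now let $R$ be derivable. We show that for each non-tautologous $B\supseteq R$ over the atoms of $T$, some clause between $R$ and $B$ has a derivation of rank at most $3n+|R|-|B|$. If $B$ is a point, this is (3). Otherwise choose an atom $x$ not in $B$, and use downward induction on $|B|$ to obtain clauses for $B+x$ and $B+\neg x$. If $x$ does not occur in one of them, take that clause. Otherwise resolve them upon $x$. For $B=R$ we obtain $R$ itself, with rank at most $3n$. □

**Proof of Theorem 6:** A derivation of rank $k$ can be generated while storing at most $k+2$ clauses, by treating the subderivation of larger rank first. By Theorem 5 and Savitch's theorem, resolution derivability is in PSPACE. For the other three problems, guess the main branch one step at a time. Check that no tautology occurs, and that each side clause is derivable from $T$ or belongs to $T$, as required. Then compare the last clause with $R$.

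For hardness, use the construction of Section 4, which takes polynomial time. The literal $\neg z$ occurs nowhere, so the root of every C-derivation from $C_u$ contains $z$. By Theorem 3, each of the four questions about $C_u$, $T$ and $R_v$ is equivalent to reachability of $v$ from $u$, where resolution derivability refers to the theory $T\cup\{C_u\}$. The last statement of the theorem follows by applying (1) to this theory. □
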